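# An elementary proof of full domain and convergence for degenerate proximal point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Zhang showed that, under restricted monotonicity, a degenerate preconditioned resolvent has full domain exactly when a restricted inverse of the operator is maximally monotone. They also showed that the range components of the proximal iterates then converge weakly, provided that a zero exists. We derive both theorems, at full strength, from one lemma on minimizing a quadratic over a convex set. The lemma is proved in a few lines from completeness. The argument uses neither Minty's theorem nor the convex analysis behind it, and it needs no weak compactness or demiclosedness principle.

**Key words.** Degenerate preconditioner, restricted monotonicity, Minty's theorem, asymptotic center.

## 1. Introduction

### 1.1. Motivation

Let $\mathcal H$ be a real Hilbert space and let $\mathcal A:\mathcal H\to2^{\mathcal H}$. Many splitting algorithms for the inclusion $0\in\mathcal Ax$ can be written as a preconditioned proximal point method

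$$x^{k+1}\in\mathcal Tx^k,\qquad \mathcal T:=(\mathcal A+\mathcal Q)^{-1}\mathcal Q, \tag{1.1}$$

with a positive semi-definite operator $\mathcal Q$. When $\mathcal Q$ has a kernel, $\mathcal Tx$ can be empty or contain several points, even for maximally monotone $\mathcal A$ [4, Remark 2.2].

Xue and Zhang determined when (1.1) can be run from every starting point [19, Theorem 3.3]. They then proved weak convergence of the iterates in $\operatorname{ran}\mathcal Q$ [19, Theorem 5.2]. These results contain Minty's theorem [12] and the weak convergence of the basic proximal point method [15]. A self-contained proof must therefore establish these two classical facts as well. Our aim is to obtain everything from a single elementary argument.

### 1.2. Related works

The proofs in [19] describe $\mathcal T$ through $\sqrt{\mathcal Q}$, its pseudo-inverse and a parallel composition. Full domain is then deduced from Minty's theorem, and convergence from weak compactness and a demiclosedness principle.

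Earlier, Bredies, Chenchene, Lorenz and Naldi reduced (1.1) to an ordinary proximal point method, assuming $\mathcal T$ single-valued with full domain [4, Theorems 2.13 and 2.14]. They conclude by quoting the Krasnosel'skii–Mann theorem. Alcantara's recent extension to nonmonotone operators also rests on demiclosedness and Opial's argument [1].

The shortest derivation of the full-domain criterion known to us is that of Li, Rockafellar and Sun [10, Theorems 2.2 and 2.3]. They project onto $\operatorname{ran}\mathcal Q$, change variables by a square root, and quote Minty's theorem. The shortest proof of Minty's theorem known to us is that of Simons and Zălinescu [17], based on the Fitzpatrick function; see also [3, Theorem 21.1]. The older approach first solves a finite extension problem and then passes to infinite sets by compactness [5, 7, 12]. For a recent account of it in terms of nonexpansive maps, see [9].

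### 1.3. Contributions and organization

Sect. 2 restates (1.1) in terms of a monotone set and proves our only tool, Lemma 2.2.

Theorem 3.1 is the full-domain criterion of [19]. We send each point $(a,c)$ of the shifted monotone set to $\big(\tfrac12(a-c),\langle a|c\rangle_{\mathcal Q}\big)$ and apply Lemma 2.2 to the closed convex hull. The first coordinate of the minimizer is the required value of the resolvent. This is the main simplification.

Theorem 4.1 is the convergence theorem of [19]. It follows from a second use of Lemma 2.2, through the known method of asymptotic centers. Corollary 4.2 recovers convergence in the whole space. Sects. 3.2 and 4.2 compare the proofs with the existing ones and credit the ideas used.

### 1.4. Notations, assumptions and preliminaries

**Assumption 1.** The operator $\mathcal Q:\mathcal H\to\mathcal H$ is bounded, linear, self-adjoint and positive semi-definite, and $V:=\operatorname{ran}\mathcal Q$ is closed.

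This is Assumption 1 of [19], except that we also allow $\ker\mathcal Q=\{0\}$. Let $\mathcal P$ be the orthogonal projection onto $V$, and write

$$x_{\mathsf r}=\mathcal Px,\qquad \langle x|y\rangle_{\mathcal Q}=\langle \mathcal Qx|y\rangle,\qquad \|x\|_{\mathcal Q}^2=\langle x|x\rangle_{\mathcal Q}.$$

A set of pairs is *monotone* if $\langle a-a'|b-b'\rangle\ge0$ for any two of its elements $(a,b)$ and $(a',b')$. It is *$\mathcal Q$-monotone* if the same holds with $\langle\cdot|\cdot\rangle_{\mathcal Q}$. Maximality refers to inclusion, and $\rightharpoonup$ denotes weak convergence.

**Fact 1.** *Under Assumption 1, $\mathcal Q=\mathcal Q\mathcal P$, the operator $\mathcal Q$ maps $V$ bijectively onto $V$, and $\|\cdot\|_{\mathcal Q}$ is equivalent to $\|\cdot\|$ on $V$. In particular, $(V,\|\cdot\|_{\mathcal Q})$ is complete.*

Indeed, $V=(\ker\mathcal Q)^\perp$ gives the first two claims. The third follows from the bounded inverse theorem and $\|\mathcal Qv\|^2\le\|\mathcal Q\|\,\|v\|_{\mathcal Q}^2\le\|\mathcal Q\|^2\|v\|^2$.

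## 2. Basic properties under restricted monotonicity

### 2.1. The restricted graph

**Assumption 2** (Restricted monotonicity)**.** The set $\operatorname{gra}\mathcal A\cap(\mathcal H\times V)$ is nonempty and monotone.

Define

$$G:=\{(y_{\mathsf r},b)\ :\ y\in\mathcal H,\ b\in V,\ \mathcal Qb\in\mathcal Ay\}\subseteq V\times V.$$

The next lemma is the reduction of [4, Lemma 2.12] and [10, Theorem 2.2], written in the $\mathcal Q$-inner product.

**Lemma 2.1.** *Let Assumptions 1 and 2 hold.*

(i) *$G$ is nonempty and $\mathcal Q$-monotone.*

(ii) *For $x\in\mathcal H$ and $z\in V$, we have $z\in\mathcal P(\mathcal Tx)$ if and only if $(z,x_{\mathsf r}-z)\in G$.*

(iii) *The map $\mathcal S:=\mathcal P\circ\mathcal T|_V$ is single-valued on its domain, $\operatorname{Fix}\mathcal S=\mathcal P(\operatorname{zer}\mathcal A)$, and for $v,v'\in\operatorname{dom}\mathcal S$,*

$$\|\mathcal Sv-\mathcal Sv'\|_{\mathcal Q}^2+\|(v-\mathcal Sv)-(v'-\mathcal Sv')\|_{\mathcal Q}^2\le\|v-v'\|_{\mathcal Q}^2. \tag{2.1}$$

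*Proof.* (i) Use Assumption 2 and $\langle y_{\mathsf r}-y'_{\mathsf r}|b-b'\rangle_{\mathcal Q}=\langle y-y'|\mathcal Qb-\mathcal Qb'\rangle$.

(ii) The relation $y\in\mathcal Tx$ means $\mathcal Q(x_{\mathsf r}-y_{\mathsf r})\in\mathcal Ay$.

(iii) Let $z\in\mathcal Sv$ and $z'\in\mathcal Sv'$. The vectors $z-z'$ and $(v-z)-(v'-z')$ have sum $v-v'$, and their $\mathcal Q$-inner product is nonnegative by (i) and (ii). This gives (2.1), and $z=z'$ when $v=v'$. Finally, $\mathcal Sz=z$ means $(z,0)\in G$, that is, $z\in\mathcal P(\operatorname{zer}\mathcal A)$. ∎

### 2.2. A minimization lemma

For $(d,t)\in V\times\mathbb R$, put

$$\varphi(d,t):=t+\|d\|_{\mathcal Q}^2.$$

The following lemma is proved in the same way as the projection theorem.

**Lemma 2.2.** *Under Assumption 1, let $K\subseteq V\times\mathbb R$ be nonempty, closed and convex, with $\varphi\ge0$ on $K$. Then there is $(z,s)\in K$ such that*

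$$\varphi(d,t)\ge\varphi(z,s)+\|d-z\|_{\mathcal Q}^2\qquad\forall (d,t)\in K. \tag{2.2}$$

*Proof.* Let $m=\inf_K\varphi$. Evaluating $\varphi$ at a convex combination of $(d,t),(d',t')\in K$ gives, for $0<\theta<1$,

$$m\le\theta\varphi(d,t)+(1-\theta)\varphi(d',t')-\theta(1-\theta)\|d-d'\|_{\mathcal Q}^2. \tag{2.3}$$

Take $(d_n,t_n)\in K$ with $\varphi(d_n,t_n)\to m$. By (2.3) with $\theta=\frac12$, the sequence $\{d_n\}$ is Cauchy, so it has a limit $z\in V$. Then $t_n\to s:=m-\|z\|_{\mathcal Q}^2$, whence $(z,s)\in K$ and $\varphi(z,s)=m$.

With $(d',t')=(z,s)$, inequality (2.3) becomes $\varphi(d,t)\ge m+(1-\theta)\|d-z\|_{\mathcal Q}^2$. Let $\theta\downarrow0$. ∎

## 3. Full domain of the resolvent

### 3.1. Main result

**Assumption 3** (Restricted maximality)**.** The graph of $\mathcal P\circ\mathcal A^{-1}|_V$ is a maximal monotone subset of $V\times V$.

**Theorem 3.1** ([19, Theorem 3.3])**.** *Let Assumptions 1 and 2 hold. Then $\operatorname{dom}\mathcal T=\mathcal H$ if and only if Assumption 3 holds.*

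*Proof.* The bijection $(a,b)\mapsto(\mathcal Qb,a)$ of $V\times V$ matches $\mathcal Q$-monotone sets with monotone sets, and it maps $G$ onto the graph of $\mathcal P\circ\mathcal A^{-1}|_V$. So Assumption 3 says that $G$ is a maximal $\mathcal Q$-monotone subset of $V\times V$.

*Sufficiency.* Let $G$ be maximal and fix $x\in\mathcal H$. The set $G_x:=\{(a,b-x_{\mathsf r}):(a,b)\in G\}$ is $\mathcal Q$-monotone. Put

$$K:=\overline{\operatorname{conv}}\,\Big\{\big(\tfrac12(a-c),\ \langle a|c\rangle_{\mathcal Q}\big)\ :\ (a,c)\in G_x\Big\}.$$

Take finitely many $(a_i,c_i)\in G_x$ and weights $\lambda_i\ge0$ with sum $1$, and write $\bar a=\sum_i\lambda_ia_i$ and $\bar c=\sum_i\lambda_ic_i$. The value of $\varphi$ at the corresponding convex combination is

$$\sum_i\lambda_i\langle a_i|c_i\rangle_{\mathcal Q}+\tfrac14\|\bar a-\bar c\|_{\mathcal Q}^2
=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle a_i-a_j|c_i-c_j\rangle_{\mathcal Q}+\tfrac14\|\bar a+\bar c\|_{\mathcal Q}^2\ \ge\ 0. \tag{3.1}$$

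By continuity, $\varphi\ge0$ on $K$. Lemma 2.2 gives $z\in V$ with $\varphi(d,t)-\|d-z\|_{\mathcal Q}^2\ge0$ on $K$. At the point of $K$ coming from $(a,c)\in G_x$, this reads

$$0\le\langle a|c\rangle_{\mathcal Q}+\langle a-c|z\rangle_{\mathcal Q}-\|z\|_{\mathcal Q}^2=\langle a-z\,|\,c+z\rangle_{\mathcal Q}. \tag{3.2}$$

Since $c+z=b-(x_{\mathsf r}-z)$, the set $G\cup\{(z,x_{\mathsf r}-z)\}$ is $\mathcal Q$-monotone. By maximality $(z,x_{\mathsf r}-z)\in G$, so $\mathcal Tx\neq\varnothing$ by Lemma 2.1-(ii).

*Necessity.* Let $\operatorname{dom}\mathcal T=\mathcal H$, and let $(a,b)\in V\times V$ be such that $G\cup\{(a,b)\}$ is $\mathcal Q$-monotone. For $z=\mathcal S(a+b)$ we have $(z,a+b-z)\in G$. Hence

$$0\le\langle a-z\,|\,b-(a+b-z)\rangle_{\mathcal Q}=-\|a-z\|_{\mathcal Q}^2.$$

Thus $z=a$ and $(a,b)\in G$. ∎

### 3.2. Comparison with known proofs

Both [19] and [10] obtain sufficiency from Minty's theorem, so the fair comparison is with the proof of that theorem in [17]. In our notation, with $x=0$, it has six steps.

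1. Introduce the Fitzpatrick function $F$ of $G$ on $V\times V$. Show that it is proper, convex and lower semicontinuous, and that it equals the pairing on $G$. Use maximality to show that it dominates the pairing everywhere.
2. Find a minimizer $(y,v)$ of $F(y,v)+\frac12\|y\|_{\mathcal Q}^2+\frac12\|v\|_{\mathcal Q}^2$.
3. Deduce $-(y,v)\in\partial F(y,v)$ from the sum rule.
4. Combine steps 1 and 3 to get $\langle a+v|b+y\rangle_{\mathcal Q}\ge\|y+v\|_{\mathcal Q}^2$ for all $(a,b)\in G$.
5. Use maximality again to get $(-v,-y)\in G$.
6. Substitute this point into step 4 to get $y+v=0$.

In our proof, the identity (3.1) replaces step 1, Lemma 2.2 replaces steps 2 and 3, and step 4 becomes the expansion (3.2). Maximality is used only once. Step 6 disappears, because we seek one vector instead of two and the pair $(z,x_{\mathsf r}-z)$ has the correct sum by construction. No compactness argument is needed either, since all finite convex combinations are handled at once.

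The ingredients have precedents. The double-sum identity behind (3.1) is classical in proofs of monotone extension theorems; see [5]. Convexifying the pairing over the graph appears in [16, 6, 14]. Inequalities of the type (2.2) are obtained from Fenchel duality in [18]. The necessity argument is the standard one. What we add is the choice of $K$ in $V\times\mathbb R$, for which the minimality inequality is already the desired monotonicity inequality. We are not aware of an earlier proof in this form.

## 4. Convergence analysis

**Assumption 4** (Existence of a zero)**.** $\operatorname{zer}\mathcal A\neq\varnothing$.

### 4.1. Convergence in the range space

**Theorem 4.1** ([19, Theorem 5.2])**.** *Let Assumptions 1–4 hold. Then (1.1) can be run from every $x^0\in\mathcal H$. For every sequence $\{x^k\}_{k\in\mathbb N}$ satisfying (1.1), there is $x^\star\in\operatorname{zer}\mathcal A$ such that $x^k_{\mathsf r}\rightharpoonup x^\star_{\mathsf r}$.*

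*Proof.* By Theorem 3.1, $\mathcal T$ has full domain, so $\mathcal S$ is defined on all of $V$. Put $z^k=x^k_{\mathsf r}$, so that $z^{k+1}=\mathcal Sz^k$. For every $q$ in the nonempty set $\operatorname{Fix}\mathcal S$, (2.1) gives

$$\|z^{k+1}-q\|_{\mathcal Q}^2+\|z^k-z^{k+1}\|_{\mathcal Q}^2\le\|z^k-q\|_{\mathcal Q}^2. \tag{4.1}$$

Hence $\|z^k-q\|_{\mathcal Q}$ converges, $\{z^k\}$ is bounded, and $\|z^k-z^{k+1}\|_{\mathcal Q}\to0$.

*Step 1: every subsequence has a center.* For an infinite set $N\subseteq\mathbb N$ and $w\in V$, let

$$h_N(w):=\limsup_{k\in N,\ k\to\infty}\|z^k-w\|_{\mathcal Q}^2.$$

The function $h_N-\|\cdot\|_{\mathcal Q}^2$ is a finite upper limit of uniformly Lipschitz affine functions, so it is convex and continuous. On its epigraph, $\varphi(w,t)\ge h_N(w)\ge0$, and $\varphi(w,t)=h_N(w)$ on its graph. Lemma 2.2, applied to this epigraph, gives $p_N\in V$ with

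$$h_N(w)\ge h_N(p_N)+\|w-p_N\|_{\mathcal Q}^2\qquad\forall w\in V. \tag{4.2}$$

*Step 2: all centers are the same fixed point.* By (2.1),

$$\|z^k-\mathcal Sp_N\|_{\mathcal Q}\le\|z^k-z^{k+1}\|_{\mathcal Q}+\|z^k-p_N\|_{\mathcal Q}.$$

So $h_N(\mathcal Sp_N)\le h_N(p_N)$, and (4.2) forces $\mathcal Sp_N=p_N$. Let $p:=p_{\mathbb N}$ be the center of the whole sequence. Distances to fixed points converge, so $h_N=h_{\mathbb N}$ on $\operatorname{Fix}\mathcal S$. Therefore

$$h_N(p)=h_{\mathbb N}(p)\le h_{\mathbb N}(p_N)=h_N(p_N),$$

and (4.2) forces $p_N=p$.

*Step 3: the center is the weak limit.* Let $e\in V$ and $\varepsilon>0$. If the set $N=\{k:\langle z^k-p|e\rangle_{\mathcal Q}\ge\varepsilon\}$ were infinite, expanding the square would give

$$h_N(p+e)\le h_N(p)+\|e\|_{\mathcal Q}^2-2\varepsilon,$$

contrary to (4.2) with $p_N=p$. Applying this to $e$ and $-e$, we get $\langle z^k-p|\mathcal Qe\rangle\to0$. Since $\mathcal Q(V)=V$ and $z^k-p\in V$, it follows that $z^k\rightharpoonup p$ in $\mathcal H$. Finally, $p\in\operatorname{Fix}\mathcal S=\mathcal P(\operatorname{zer}\mathcal A)$. ∎

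### 4.2. Discussions and related works

As in [19], the operator $\mathcal A$ need not be monotone on $\mathcal H$, the map $\mathcal T$ may be multi-valued, and the selections in (1.1) are arbitrary.

The usual argument after (4.1), which goes back to Opial [13] and is followed in [19], has three parts. Weak compactness produces cluster points, demiclosedness makes them fixed points, and a comparison of distances makes them equal. Here the first part is replaced by Lemma 2.2, which is already available, and the second by one triangle inequality. Thus convergence requires no tool beyond the one used for existence.

The points $p_N$ are Edelstein's asymptotic centers [8], and the agreement of the centers of all subsequences is Lim's $\Delta$-convergence [11]. Step 2 is a known argument in metric fixed point theory; see [2, Sect. 6]. Step 3 is the known fact that $\Delta$-convergence implies weak convergence in Hilbert space. We claim no novelty for these steps. The gain is that they and the full-domain criterion follow from the same lemma.

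### 4.3. Convergence in the whole space

For completeness, we also deduce [19, Theorem 5.4]. Its hypotheses refer to weak cluster points, and this is the only place where we use that bounded sequences in $\mathcal H$ have weakly convergent subsequences.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\mathcal T$ be single-valued and satisfy, for some $\xi>0$,*

$$\|\mathcal Tx-\mathcal Tx'\|\le\xi\|x-x'\|_{\mathcal Q}\qquad\forall x,x'\in\mathcal H. \tag{4.3}$$

*Then $x^k\rightharpoonup x^\star$ under any one of the following conditions:*

(i) *all weak sequential cluster points of $\{x^k\}$ are fixed points of $\mathcal T$;*

(ii) *$\mathcal A$ is maximally monotone;*

(iii) *$\mathcal I-\mathcal T$ is demiclosed at $0$, that is, $y^n\rightharpoonup y$ and $y^n-\mathcal Ty^n\to0$ imply $\mathcal Ty=y$.*

*Proof.* We have $\operatorname{Fix}\mathcal T=\operatorname{zer}\mathcal A$. By (4.3),

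$$\|x^{k+1}-x^\star\|\le\xi\|x^k-x^\star\|_{\mathcal Q},\qquad \|x^{k+2}-x^{k+1}\|\le\xi\|x^{k+1}-x^k\|_{\mathcal Q}.$$

By (4.1), $\{x^k\}$ is therefore bounded and $x^k-x^{k+1}\to0$.

Let $v$ be the weak limit of a subsequence. Under (i) or (iii), $\mathcal Tv=v$ follows at once. Under (ii), take $(y,u)\in\operatorname{gra}\mathcal A$ and pass to the limit along the subsequence in $\langle x^k-y\,|\,\mathcal Q(x^{k-1}-x^k)-u\rangle\ge0$. This gives $\langle v-y|-u\rangle\ge0$. So $0\in\mathcal Av$ by maximality, and again $\mathcal Tv=v$.

Theorem 4.1 gives $v_{\mathsf r}=x^\star_{\mathsf r}$, whence $v=\mathcal Tv=\mathcal Tx^\star=x^\star$. A bounded sequence with only one weak sequential cluster point converges weakly to it. ∎

**Remark 1.** In [19], condition (4.3) may be replaced by Lipschitz continuity of $(\mathcal A+\mathcal Q)^{-1}|_V$ or of $(\mathcal I-\mathcal P)\circ\mathcal T|_V$. Each of these implies (4.3), by Fact 1, inequality (2.1) and $\mathcal T=\mathcal T\circ\mathcal P$.

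## 5. Concluding remarks

The full-domain criterion and the weak convergence in $\operatorname{ran}\mathcal Q$ both come from minimizing $t+\|d\|_{\mathcal Q}^2$ over a closed convex set. A set built from the graph of the operator gives the next iterate, and a set built from the trajectory gives its weak limit. The closed-range hypothesis enters through Fact 1. For $\mathcal Q=\mathcal I$, the same argument proves Minty's theorem and the weak convergence of the classical proximal point method.
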